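# Co-training of Disjunctions from a Compression-Gap Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Co-training uses the agreement between two views of unlabeled data as a substitute for labels. When the views are independent given the label, this can be done in polynomial time. Blum and Balcan (2007) asked whether efficient algorithms can obtain the available label savings without independence, and named disjunctions as a test case. We answer their question for disjunctions, using the *compression gap* $I(X;S\mid T)$ between the views $X,S$ given the label $T$.

Suppose that each view activates at most $k$ of $N$ features and that $L$ labels are available. For any fixed gap and accuracy, a simple learner succeeds at cost $(N/L)^k$ times a fixed polynomial in $N$. For $L=N^a$ with $1/2<a<1$ and small constant error, this cost is optimal for statistical query learners up to a fixed polynomial, *however small a positive gap is allowed*. At gap zero the factor $(N/L)^k$ disappears. Assuming local pseudorandom generators, we also rule out general polynomial-time learners: with $N^{1-c}$ labels they cannot do noticeably better than guessing, on distributions where a constant number of labels suffices statistically.

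## 1 Introduction

Co-training (Blum & Mitchell, 1998) learns from examples that come in two views, either of which determines the label. For example, a web page is described both by its own words and by the words in links to it, and it may belong to a topic exactly when some keyword occurs. The target is then a disjunction, and an unlabeled page rules out every disjunction that labels its two views differently. If the views are independent given the label, polynomial time and one label suffice, even for linear separators (Balcan & Blum, 2010).

The statistical benefit survives under much weaker conditions. Blum & Balcan (2007) asked whether efficient algorithms can obtain it. Their list of problems includes co-training with disjunctions and with linear separators, and for the latter they ask whether independence can be weakened.

We approach the problem through an idea from self-supervised learning. Tsai et al. (2021) split the information shared by two redundant views into a task-relevant part and a remainder, the compression gap $I(X;S\mid T)$. A representation of one view that is predictable from the other carries no more task-irrelevant information than this gap. Independence given the label is the case of gap zero.

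Our first contribution turns this idea into a guarantee for co-training. We analyze the most informative representation that remains nearly predictable from the other view. Its optimality forces each of its cells to be well connected, and the compression gap forces most of the data into a few cells. Labels can then be propagated through each cell, with no independence or expansion assumption (Theorem 1).

Our second contribution shows that the gap can also conceal the task. We construct views that are arbitrarily close to conditionally independent, in which the remaining dependence cancels the low-order correlations created by the label. This gives an unconditional statistical query lower bound that matches the exponent of Theorem 1 (Theorem 2). A second construction gives a lower bound for all polynomial-time learners under a cryptographic assumption (Theorem 3).

## 2 A Compression-Gap Framework for Co-training

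**Notations.** The views $X,S\subseteq[N]$ are sets of active features, with joint law $D$. We call $D$ *$k$-sparse* if $|X|,|S|\le k$. For $K\subseteq[N]$, let $h_K(x)=\mathbf 1[x\not\subseteq K]$ be the disjunction of the features outside $K$. Put
$$\mathrm{err}(h)=\Pr[h(X)\ne T],\qquad \mathrm{dis}(h)=\Pr[h(X)\neq h(S)],\qquad \mathcal C(\eta)=\{h_K:\mathrm{dis}(h_K)\le\eta\}.$$
A *$\zeta$-cover* of $\mathcal C(\eta)$ is a set of classifiers such that every $h\in\mathcal C(\eta)$ differs from one of them on $X$ with probability at most $\zeta$. Logarithms are natural. All proofs are in the appendices.

A learner receives $L$ independent labeled triples $(X,S,T)$ and can draw unlabeled pairs. A *statistical query (SQ) learner* (Kearns, 1998) sees the labeled triples in full and has unlimited computation. In place of unlabeled pairs, it submits functions $\phi(x,s)\in[-1,1]$ and receives $\mathbb E_D\phi$ up to an additive tolerance $\tau$.

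### 2.1 Multi-view Assumption

**Assumption 1 (Co-training).** There is a set $K^*$ such that $T=h_{K^*}(X)=h_{K^*}(S)$ almost surely.

Every distribution in this paper satisfies Assumption 1. Let $D^\perp$ be the law obtained by drawing $T$ and then drawing the two views independently from their conditional laws. Then
$$I(X;S)=H(T)+I(X;S\mid T),\qquad I(X;S\mid T)=\mathrm{KL}(D\,\|\,D^\perp).$$

Two benchmarks describe how many labels an inefficient learner needs (Balcan & Blum, 2010). The *counting benchmark* is $\log|\mathcal C(\eta)|$. The sharper *covering benchmark* is the logarithm of the size of a cover of $\mathcal C(\eta)$.

The count includes every small perturbation of a compatible disjunction, so for constant $\eta$ it can be $\Omega(N)$ even with independent views. It is the cover that explains why a few labels suffice. We show that the first benchmark is efficiently attainable and the second is not.

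### 2.2 Learning under a Bounded Compression Gap

**Definition 1 (Closure learner).** Initialize $K$ to the union of both views of all negative labeled examples. While some unlabeled pair has exactly one view contained in $K$, add the other view to $K$. Output $h_K$.

The SQ version asks, for each $i\notin K$, for the probability that one view lies in $K$ and the other contains $i$. It adds $i$ if the answer exceeds $\tau$, and repeats until nothing is added. It makes $O(N^2)$ queries.

This rule is Horn propagation (Dowling & Gallier, 1984). It attains the counting benchmark by an elementary argument.

**Proposition 1 (Counting benchmark).** With $(N+\log(2/\delta))/\eta$ unlabeled pairs and $L\ge(\log|\mathcal C(\eta)|+\log(2/\delta))/\varepsilon$ labels, the closure learner has error at most $\varepsilon$ with probability at least $1-\delta$.

Next, we quantify how additional unlabeled data reduces the number of labels.

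**Theorem 1 (Trading labels for computation).** Let $D$ be $k$-sparse with $I(X;S\mid T)\le\kappa$. For $\varepsilon,\delta\in(0,1)$, set
$$w=\frac{\varepsilon}{12}e^{-4\kappa/\varepsilon},\qquad \eta=\frac{w\varepsilon}{8k\log(N+1)}\Big(\frac{wL}{15N}\Big)^k .$$
Suppose that $\frac8w\log\frac4{w\delta}\le L\le N/k$. Given $(N+\log(2/\delta))/\eta$ unlabeled pairs, or queries of tolerance $\eta/(2N)$, the closure learner has error at most $\varepsilon$ with probability at least $1-\delta$.

For fixed $k,\kappa,\varepsilon,\delta$, the learner uses $O((N/L)^kN\log N)$ unlabeled pairs and at most $N+1$ passes over them. The smallest admissible $L$ does not depend on $N$. When $\kappa=O(\varepsilon)$, it is $O(\varepsilon^{-1}\log(1/(\varepsilon\delta)))$.

### 2.3 Connections with Conditional Independence

At gap zero, the factor $(N/L)^k$ is unnecessary. For every $k$, it suffices to have $O(N^2)$ queries of tolerance $\Theta(\varepsilon^2/N^2)$ and $O(\varepsilon^{-1}\log(N/\varepsilon))$ labels (Appendix A). One might expect a small positive gap to behave similarly. It does not.

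**Theorem 2 (Lower bound at every positive gap).** Let $k,m\ge1$, $N=6km$ and $\gamma\in(0,1]$. There is a finite family of $k$-sparse distributions, each satisfying
$$(1-\gamma)D^\perp\le D\le(1+\gamma)D^\perp\ \text{ pointwise},\qquad I(X;S\mid T)\le\gamma^2,$$
with the following property. Let $t>0$ and suppose that $\beta:=L/m+t\le1/6$. For every SQ learner with $L$ labels and $q$ queries of tolerance $3\beta^k$, there are a member of the family and a valid oracle for which
$$\Pr\big[\mathrm{err}(h)\ge\tfrac12\gamma9^{-k}\big]\ \ge\ 1-4(q+1)N^ke^{-mt^2/2}.$$
The output $h$ may be any classifier.

**The exponent is tight.** Fix $k$, any $\kappa>0$, and $\varepsilon<\frac12\min\{1,\sqrt\kappa\}\,9^{-k}$. Let $L=N^a$ with $1/2<a<1$, and take $t=L/m$. By Theorems 1 and 2, the largest tolerance $\tau^*$ at which polynomially many queries suffice obeys
$$\Omega\Big(\frac{(L/N)^k}{N\log N}\Big)\le\tau^*\le O\big((L/N)^k\big).$$
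For $L\le\sqrt N$, Theorem 2 still forces tolerance $\tilde O(N^{-k/2})$.

**A polynomially small gap is already hard.** Fix $c>0$ and take $k=\lfloor c\log N\rfloor$ and $\gamma=N^{-c}$. The gap is at most $N^{-2c}$. Yet, for any fixed $a<1$, reaching error $N^{-4c}$ with $N^a$ labels and polynomially many queries requires tolerance $N^{-\Omega(\log N)}$.

**The obstacle is computational.** For $\gamma\le1/2$, the class $\mathcal C(\eta)$ has a $2\eta$-cover of size four (Appendix C).

### 2.4 Theoretical Analysis - General Polynomial-Time Learners

To go beyond statistical queries, we use Goldreich's (2000) generator.

**Assumption 2 (Local pseudorandom generators).** For every $\ell>1$ there are a constant $k$ and a predicate $P(y)=Q(y_1,\dots,y_{k-1})\oplus y_k$ with the following property. Draw $z\in\{0,1\}^n$ uniformly, and draw $n^\ell$ independent uniform $k$-tuples $e$ of distinct elements of $[n]$. Every polynomial-time algorithm, for all large $n$, has advantage at most $1/3$ in distinguishing the pairs $(e,P(z_e))$ from the same tuples paired with independent fair bits.

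This is the assumption of Daniely & Vardi (2021), restricted to the sensitive predicates studied by Applebaum (2013). The standard XOR-MAJ candidate (Applebaum & Lovett, 2016) has this form.

**Theorem 3 (The covering benchmark is not efficiently attainable).** Suppose Assumption 2 holds, and fix $b\ge1$, $c\in(0,1)$ and $\zeta\in(0,1/2)$. There are constants $k,C,\eta>0$ and a family of $k$-sparse distributions, defined for infinitely many $N$, such that:

1. For every member, $\mathcal C(\eta)$ has a $\zeta$-cover of size $C$.
2. No learner with running time $O(N^b)$ and $N^{1-c}$ labels achieves, on every member, error at most $1/2-\zeta$ with probability at least $2/3$. The learner may output any circuit.

By the first item, an inefficient learner reaches error $O(\zeta)$ from $O(N)$ unlabeled pairs and $O(1)$ labels. By the second, an efficient learner needs nearly the $O(N)$ labels that suffice with no unlabeled data at all.

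## 3 Controlled Constructions

This section describes the two hard families. In the first, the views are almost conditionally independent. In the second, they are strongly dependent and the classes are nearly balanced.

**Construction I - Almost Independent Views.** The features are triples $(j,a,b)\in[2k]\times[m]\times\mathbb Z_3$. We call $j$ the block and $a$ the address. A secret $\sigma\in\mathbb Z_3^{2k\times m}$ determines $K^*=\{(j,a,\sigma_{j,a})\}$. The view $x$ contains one feature from each of the first $k$ blocks, and $s$ contains one from each of the last $k$. Let $U$ be the uniform law on such pairs.

Give a feature $f$ the weight $g(f)=1$ if $f\in K^*$, and $g(f)=-1/2$ otherwise. Define
$$G=\prod_{f\in x}g(f),\qquad J=\mathbf 1[x\subseteq K^*],$$
and define $G',J'$ in the same way from $s$. The distribution $D_\sigma$ has density
$$\frac{dD_\sigma}{dU}=(1-G)(1-G')+\gamma\,(JG'+GJ'-GG').\tag{1}$$

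▷ *Discussion.* The density is $\gamma$ on negative pairs and zero on pairs with different labels. On positive pairs it is $(1-G)(1-G')-\gamma GG'$. The term $-\gamma GG'$ creates the compression gap. It also ensures that every nonconstant term of (1) contains $G$ or $G'$, a product of $k$ independent centered weights. The labeled examples expose only a fraction $L/m$ of each block, which leads to the scale $(L/m)^k$.

**Construction II - Views from a Pseudorandom Generator.** Let $R=\lceil4k^2/\zeta\rceil$, and split a set $V$ of variables into $R$ equal parts. The features are the literals $(i,y)\in V\times\{0,1\}$. A secret $\tilde z\in\{0,1\}^V$ determines $K^*=\{(i,\tilde z_i)\}$, so a view is negative when all its literals are true. The distribution $D_{\tilde z}$ has three components.

- **(a)** With probability $1-\zeta/2$, both views equal $\{f\}$ for a uniform feature $f$.
- **(b)** With probability $\zeta/4$, choose $k$ distinct parts in uniformly random order, a uniform variable $i_j$ in each, and a uniform $y\in\{0,1\}^{k-1}$. Set
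$$X=\{(i_j,y_j):j<k\},\qquad S=X\cup\{(i_k,\;P(\tilde z_{i_1},\dots,\tilde z_{i_k})\oplus Q(y))\}.$$
- **(c)** With probability $\zeta/4$, choose independent uniform variables $i,i'$. Set $X=\{(i,0),(i,1)\}$ and $S=\{(i',0),(i',1)\}$.

▷ *Discussion.* In (b), if all literals of $X$ are true, the added literal is $(i_k,\tilde z_{i_k})$ and both views are negative. Otherwise both are positive. In (c), both are positive. So Assumption 1 holds. One output bit of the generator produces a pair from (b), without knowledge of that pair's label.

## 4 Related Work

Blum & Mitchell (1998) reduce co-training with independent views to learning with classification noise, starting from a weakly useful predictor. Balcan & Blum (2010) remove that predictor for linear separators. The closest algorithmic result with dependent views is that of Blum & Mansour (2017). They learn homogeneous linear separators from one label under weak dependence (cf. Abney, 2002), provided the data has an inverse-polynomial margin and its center of mass is at the origin. Disjunctions are linear separators with inverse-polynomial margin. Theorem 2 therefore shows that, for SQ learners, a margin and near-independence alone are not enough.

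Balcan et al. (2005) analyze iterative co-training under an expansion assumption, starting from a confident set of noticeable mass. The closure learner is an instance of their approach. Theorem 1 assumes neither condition: it derives expansion within a few cells from the compression gap, and it bounds the confident mass that $L$ labels supply. Balcan et al. (2013) study two-sided disjunctions, a single-view problem from the same list of open problems.

The compression gap, and the principle of favoring informative representations that are predictable from the other view, come from Tsai et al. (2021); see also Federici et al. (2020). That work is information-theoretic and does not consider the computational cost of saving labels. Our use of the principle is a variational form of expander decomposition (Kannan et al., 2004).

On the hardness side, hiding a planted solution by cancelling low-order correlations is a standard idea, analyzed in the SQ model by Feldman et al. (2015). Construction I achieves this cancellation together with exact agreement and near-independence of the views. Construction II follows Daniely & Vardi (2021) in deriving hardness of learning from local generators. Here supervised learning is easy, so the reduction must also simulate almost linearly many true labels.

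## 5 Conclusion

For co-training of disjunctions, the counting benchmark is attainable in polynomial time, while the covering benchmark is not, assuming local pseudorandom generators. In the SQ model, allowing any positive compression gap introduces the factor $(N/L)^k$, and the closure learner attains it.

Some quantitative questions remain. For $L\le\sqrt N$, our bounds leave the range between $N^{k/2}$ and $(N/L)^k$. Theorem 2 concerns errors exponentially small in $k$, whereas Theorem 3 reaches error near $1/2$ but uses a gap that grows with $N$. We do not know a cryptographic analogue of Theorem 2 for disjunctions.

## A Remarks on Learning at Gap Zero

For comparison with Theorem 2, we give an SQ form of the argument of Blum & Mitchell (1998). If $\Pr[T=1]\le\varepsilon/2$, the constant $0$ has error at most $\varepsilon/2$. Otherwise some $j\notin K^*$ has $\Pr[j\in S]\ge\varepsilon/(2N)$. Since $j\in S$ implies $T=1$, conditional independence gives
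$$\Pr[i\in X,\,T=0]=\Pr[i\in X]-\Pr[T=1]\Pr[i\in X\mid j\in S].$$

Try every $j$, and every value of $\Pr[T=1]$ on a grid of mesh $\Theta(\varepsilon/N)$. For the right choices, queries of tolerance $\Theta(\varepsilon^2/N^2)$ estimate the left side within $\varepsilon/(4N)$. Let $K$ consist of the features whose estimate exceeds $\varepsilon/(4N)$. Then $K\subseteq K^*$ and $\mathrm{err}(h_K)\le\varepsilon/2$. There are $O(N^2/\varepsilon)$ candidates, so $O(\varepsilon^{-1}\log(N/\varepsilon))$ labels select one of error at most $\varepsilon$ with high probability.

## B Proofs for Proposition 1 and Theorem 1

We begin with the basic properties of the learner.

**Lemma 1 (Closure).** The output satisfies $K\subseteq K^*$. With $(N+\log(2/\delta))/\eta$ unlabeled pairs, $\mathrm{dis}(h_K)\le\eta$ with probability at least $1-\delta/2$. With queries of tolerance $\eta/(2N)$, this bound always holds.

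*Proof.* Initially $K\subseteq K^*$. If one view of a pair in the support lies in $K$, then both views are negative, so each addition preserves the inclusion. This also covers the SQ version, because an answer above $\tau$ certifies an event of positive probability.

With $u$ unlabeled pairs, the output agrees on all of them. The probability that some disjunction with disagreement above $\eta$ does so is at most $2^Ne^{-\eta u}\le\delta/2$. When the SQ version stops, every probability queried in the last round is at most $2\tau$. Summing over $i\notin K$ gives $\mathrm{dis}(h_K)\le2N\tau$. ∎

**Proof of Proposition 1.** The output is correct on all positive examples and on the labeled negative ones. With probability at least $1-\delta/2$, it belongs to $\mathcal C(\eta)$. The probability that some member of $\mathcal C(\eta)$ with error above $\varepsilon$ fits all labels is at most $|\mathcal C(\eta)|e^{-\varepsilon L}\le\delta/2$. ∎

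For Theorem 1, let $\pi=\Pr[T=0]$. We may assume $\pi>0$. Let $\mathcal X_0$ be the collection of subsets of $K^*$ of size at most $k$. Equip it with the measure $\nu(x)=\frac12(\Pr[X=x]+\Pr[S=x])$, which has total mass $\pi$. Put
$$\Lambda=\frac{4k\log(N+1)}{\varepsilon},\qquad\theta=\Big(\frac{wL}{15N}\Big)^k,\qquad\text{so that}\quad\eta=\frac{w\theta}{2\Lambda}.$$

**Lemma 2 (An informative and predictable representation).** There is a partition of $\mathcal X_0$ into cells such that:

1. If $B$ is a cell and $E\subseteq B$ has $\nu(E)=p\,\nu(B)$, then the probability that one view is in $E$ and the other in $B\setminus E$ is at least $\nu(B)\min\{p,1-p\}/\Lambda$.
2. The cells with $\nu(B)<w$ have total $\nu$-mass at most $\varepsilon/2$.

*Proof.* Choose a partition maximizing
$$\sum_B\nu(B)\log\frac{\pi}{\nu(B)}\;-\;\Lambda\Pr[T=0,\ X\text{ and }S\text{ lie in different cells}].\tag{2}$$
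Splitting $B$ into $E$ and $B\setminus E$ raises the first term by $\nu(B)$ times the binary entropy of $p$. That entropy is at least $\min\{p,1-p\}$. The split cannot increase (2), which proves item 1.

The one-cell partition has value zero, and the first term of (2) is at most $\log|\mathcal X_0|\le k\log(N+1)$. Hence the probability in (2) is at most $\varepsilon/4$.

Call a cell small if $\nu(B)<w$. Let $a$ and $a^\perp$ be the probabilities, under $D$ and $D^\perp$, that both views lie in the same small cell. Then
$$a^\perp=\sum_{B\text{ small}}\frac{\Pr[X\in B]\Pr[S\in B]}{\pi}\le\sum_{B\text{ small}}\frac{\nu(B)^2}{\pi}\le w.$$
Data processing for the compression gap gives
$$\kappa\ge a\log\frac a{a^\perp}+(1-a)\log\frac{1-a}{1-a^\perp}\ge a\log\frac a{ew}.$$
If $a>\varepsilon/4$, then $a/(ew)>e^{4\kappa/\varepsilon}$, and the right side exceeds $\kappa$. So $a\le\varepsilon/4$. Each view therefore lies in a small cell with probability at most $\varepsilon/4+\varepsilon/4$, which proves item 2. ∎

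**Lemma 3 (Seeds).** With probability at least $1-\delta/2$, the initial set $K_0$ of the closure learner satisfies $\nu\{x\in B:x\subseteq K_0\}\ge\theta\,\nu(B)$ for every cell with $\nu(B)\ge w$.

*Proof.* For the analysis, select one view of each labeled example uniformly at random. Fix a cell with $\nu(B)\ge w$, and let $r=\lceil wL/2\rceil$. By the Chernoff bound, at least $r$ selected views lie in $B$, except with probability $e^{-wL/8}$. Given this event, the first $r$ of them are independent with law $\nu(\cdot\mid B)$.

Their union has at most $rk\le N$ elements. There are at most $(eN/(rk))^{rk}$ sets of this size or smaller. If a fixed set contains less than a $\theta$ fraction of the views in $B$, it contains all $r$ sampled views with probability at most $\theta^r$. So the probability that the union is such a set is at most
$$\Big[\theta\Big(\frac{eN}{rk}\Big)^k\Big]^r\le\Big(\frac{2e}{15}\Big)^{kr}\le e^{-r}.$$
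There are at most $1/w$ cells to consider. The total failure probability is at most $(2/w)e^{-wL/8}\le\delta/2$. ∎

**Proof of Theorem 1.** Suppose that the conclusions of Lemmas 1 and 3 hold. For a cell with $\nu(B)\ge w$, let $p$ be the $\nu$-fraction of its views contained in the final set $K$. Lemma 3 gives $p\ge\theta$. Lemma 2 gives
$$\min\{p,1-p\}\le\Lambda\,\mathrm{dis}(h_K)/w\le\theta/2.$$
Hence $1-p\le\theta/2$. Including the small cells, the negative views not contained in $K$ have $\nu$-mass at most $\varepsilon/2+\theta/2$.

There are no errors on positive views, so this mass is the average of the errors on $X$ and on $S$. These two errors differ by at most $\eta$. Since $\eta\le\theta\le\varepsilon/2$, we obtain $\mathrm{err}(h_K)\le\varepsilon/2+\theta/2+\eta/2\le\varepsilon$. ∎

## C Proof for Theorem 2

We use Construction I and write $\pi=\gamma9^{-k}$.

**Lemma 4 (Near-independence).** Equation (1) defines a distribution that satisfies Assumption 1, has $\Pr[T=0]=\pi$, and obeys the two dependence bounds of Theorem 2.

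*Proof.* Under $U$, the views are independent, $\mathbb EG=0$, and $\mathbb EJ=3^{-k}$. So (1) integrates to one, and the density of $X$ is
$$1-G+\gamma3^{-k}G.\tag{3}$$
If $J=1$, then $G=1$ and (1) equals $\gamma J'$. By symmetry, the two labels always agree. The negative class has mass $\gamma9^{-k}$, and its two views are exactly independent.

If $J=0$, then $G\in[-1/2,1/4]$, so $F=G/(1-G)$ satisfies $|F|\le1/3$. On positive pairs, (1) equals $(1-G)(1-G')(1-\gamma FF')$, which is positive. By (3), on these pairs
$$\frac{dD_\sigma}{dD_\sigma^\perp}=\frac{(1-\pi)(1-\gamma FF')}{(1+\gamma3^{-k}F)(1+\gamma3^{-k}F')}.$$
Each of the four factors lies within $\gamma/9$ of one. The ratio is therefore between $(1-\gamma/9)^4\ge1-\gamma$ and $(1-\gamma/9)^{-4}\le1+\gamma$. Finally, KL divergence is at most $\chi^2$ divergence, which is at most $\gamma^2$. ∎

This also gives the cover mentioned in Section 2.3. If $\gamma\le1/2$ and $\mathrm{dis}(h)\le\eta$, then $h$ has disagreement at most $2\eta$ under $D^\perp$. Independent bits with means $p,p'$ differ with probability at least $\min\{p,1-p\}$. Applying this within each class shows that $h(X)$ is $2\eta$-close to one of the four Boolean functions of $T$.

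Now draw $\sigma$ uniformly. For any fixed choice of addresses, (1) averages to one over the $\mathbb Z_3$-coordinates. So the addresses of an example are uniform and independent of $\sigma$. Given its addresses, a labeled example depends only on the entries of $\sigma$ at those addresses.

Condition on the learner's coins, the labeled sample, and the entries of $\sigma$ at all addresses in that sample. Call these entries *exposed*. Each block has at most $L$ exposed entries, and all other entries remain independent and uniform.

**Lemma 5 (One factor of $\beta$ per block).** Let $\psi(x)$ satisfy $|\psi|\le A$ and be independent of the unexposed entries in the first $k$ blocks. Then $|\mathbb E_U[\psi G]|\le A\beta^k$, except with probability $2N^ke^{-mt^2/2}$. The same holds for $G'$ and the last $k$ blocks.

*Proof.* Condition on $\psi$. Write $x=(x_1,\dots,x_k)$, and set $\psi_0=\psi$ and
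$$\psi_j(x_{j+1},\dots,x_k)=\mathbb E_{x_j}\big[g(x_j)\,\psi_{j-1}(x_j,\dots,x_k)\big].$$
The function $\psi_{j-1}$ is determined by the blocks before $j$. Condition on those blocks, and suppose that $\|\psi_{j-1}\|_\infty\le A_j:=A\beta^{j-1}$.

For a fixed suffix $(x_{j+1},\dots,x_k)$, the value of $\psi_j$ is an average of $m$ terms, one per address, each bounded by $A_j$. The exposed terms contribute at most $A_jL/m$ in absolute value. The other terms are independent and centered, because an unexposed weight equals $1$ with probability $1/3$ and $-1/2$ otherwise. By Hoeffding's inequality, they contribute at most $A_jt$, except with probability $2e^{-mt^2/2}$.

There are at most $k(3m)^{k-1}\le N^k$ choices of $j$ and a suffix. A union bound and induction give $|\psi_k|\le A\beta^k$, and $\psi_k=\mathbb E_U[\psi G]$. ∎

**Proof of Theorem 2.** Run the learner with the answer $\mathbb E_U\phi$ to every query $\phi$. Under our conditioning, this fixes all $q$ queries and the output $h$. By (1),
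$$\frac{dD_\sigma}{dU}-1=G\,\big[-1+(1-\gamma)G'+\gamma J'\big]+G'\,\big[-1+\gamma J\big].$$
The first bracket is bounded by $3/2$ in absolute value and depends only on the last $k$ blocks. The second is bounded by $1$ and depends only on the first $k$.

For a query $\phi$, apply Lemma 5 to $\psi(x)=\mathbb E_s[\phi(x,s)(-1+(1-\gamma)G'+\gamma J')]$, and apply it symmetrically to the second term. This gives $|\mathbb E_{D_\sigma}\phi-\mathbb E_U\phi|\le3\beta^k$. Apply it once more to $\psi=1-h$. All these bounds hold together, except with probability $4(q+1)N^ke^{-mt^2/2}$.

Consider the oracle that returns $\mathbb E_U\phi$ whenever this answer is valid, and the true mean otherwise. On the event above, it produces exactly the run we have described.

It remains to bound the error. The negative class contributes $\gamma3^{-k}J$ to the density (3), so
$$\mathrm{err}(h)=\pi+\mathbb E_U\big[(1-h)\,(1-G+\gamma3^{-k}G-2\gamma3^{-k}J)\big].$$
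The function $1-G+2\gamma3^{-k}(G-J)$ is zero when $J=1$. When $J=0$, it equals $(1-G)(1+2\gamma3^{-k}F)>0$. Therefore
$$\mathrm{err}(h)\ge\pi-\gamma3^{-k}\,\mathbb E_U[(1-h)G]\ge\pi\big(1-(3\beta)^k\big)\ge\pi/2.$$
Removing the conditioning and averaging over $\sigma$ gives a member of the family with the stated probability bound. ∎

## D Proof for Theorem 3

Choose an integer $d$ with $(d+1)c\ge3$, and set $\ell=(d+1)b+1$. Take $k$ and $P$ from Assumption 2. For $n$ divisible by $R$, use Construction II with $|V|=nM$, where $M=n^d$. Then $N=2n^{d+1}$, and
$$L\le N^{1-c}=o(M),\qquad N^b=o(n^\ell).$$
The family consists of all $D_{\tilde z}$. The proof has two parts, one for each item.

### D.1 The compatible disjunctions have a small cover

Set $\rho=(\zeta/4)^{k-1}$, $\eta'=\rho\zeta/6$ and $\eta=\zeta\eta'/4$. Let $h_K\in\mathcal C(\eta)$. Its disagreement within each of the components (b) and (c) is at most $\eta'$. These components have total mass $\zeta/2$. It therefore suffices to approximate $h_K$ on all but a $\zeta/2$ fraction of the singleton views.

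Call a variable *full* if both its literals are in $K$, and let $p$ be the fraction of full variables. Component (c) gives $2p(1-p)\le\eta'$, so $\min\{p,1-p\}\le\eta'$. If $p\ge1-\eta'$, the constant $0$ is a good enough approximation. If $|K|\le\zeta N/2$, the constant $1$ is.

In the remaining case, $p\le\eta'$ and $|K|>\zeta N/2$. In component (b), condition on $i_k$ lying in part $r$, and draw the literals of $X$ one at a time. Each draw excludes fewer than $k$ parts, so it falls in $K$ with conditional probability at least $\zeta/2-k/R\ge\zeta/4$. Thus $X\subseteq K$ with probability at least $\rho$.

The added literal is $(i_k,\tilde z_{i_k}\oplus\Delta)$, where
$$\Delta=Q(\tilde z_{i_1},\dots,\tilde z_{i_{k-1}})\oplus Q(y)$$
is determined by $X$. Choose a bit $\Delta_r$ such that $\Pr[X\subseteq K,\ \Delta=\Delta_r\mid r]\ge\rho/2$. Given $r$, the variable $i_k$ is uniform in its part and independent of $X$.

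Let $\lambda_r$ be the fraction of variables $i$ in part $r$ with $(i,\tilde z_i\oplus\Delta_r)\notin K$. The disagreement in (b) is at least $\rho/2$ times the average of the $\lambda_r$. That average is therefore at most $2\eta'/\rho$.

Consequently, outside a fraction $\eta'+2\eta'/\rho\le\zeta/2$ of the variables, $K$ contains the literal $(i,\tilde z_i\oplus\Delta_r)$ and not its opposite. So $h_K$ is approximated by the target disjunction of the secret obtained from $\tilde z$ by flipping the parts with $\Delta_r=1$. Together with the two constants, these disjunctions form a $\zeta$-cover of size $C=2^R+2$.

### D.2 An efficient learner breaks the generator

Suppose that a learner contradicts item 2. We build a distinguisher for Assumption 2.

Call the elements of $[n]$ *vertices*, and split them into $R$ equal parts corresponding to those of $V$. Reserve $n$ challenge tuples for testing. Among the others, keep those whose vertices lie in distinct parts. Each is kept with probability at least $1-k^2/(2R)\ge1/2$. With probability $1-o(1)$, the number kept exceeds the learner's running time.

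A *guess* specifies, for each part $r$, a Hamming weight $\omega_r$ and two distinct vertices $v_{r,0},v_{r,1}$ of that part. It is *correct* if $z$ has weight $\omega_r$ on part $r$ and $z_{v_{r,y}}=y$ for all $r,y$. There are $n^{O(R)}$ guesses. For each guess, the distinguisher performs the following steps, reusing the same challenge.

1. **Simulate the labels.** Draw $z'\in\{0,1\}^V$ uniformly subject to having weight $M\omega_r$ on each part $r$. Draw $L$ labeled examples from $D_{z'}$. Call the variables that occur in them *touched*. Each part has at most $2L=o(M)$ touched variables.

2. **Assign variables to vertices.** Choose an $M$-to-one map $\alpha:V\to[n]$ that respects the parts. Choose it uniformly subject to sending each touched variable $i$ in part $r$ to $v_{r,z'_i}$.

3. **Run the learner.** Sample components (a) and (c) directly. For (b), take the next kept tuple $e$ and choose each $i_j$ uniformly from $\alpha^{-1}(e_j)$. Use the tuple's challenge bit in place of $P(\tilde z_{i_1},\dots,\tilde z_{i_k})$. Discard the guess if the learner fails to output a circuit $h$ within its time bound.

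4. **Decode.** Put $\chi(i)=h(\{(i,0)\})-h(\{(i,1)\})$. Score each vertex $v$ by the average of $\chi$ over $\alpha^{-1}(v)$. Let $\hat z$ be one on the $\omega_r$ highest-scoring vertices of each part $r$, and zero elsewhere.

5. **Test.** Accept if there are $k$ parts whose union contains at least $\sqrt n$ test tuples, and $P(\hat z_e)$ equals the challenge bit for every test tuple $e$ in that union.

The distinguisher rejects if no guess leads to acceptance. It runs in polynomial time.

*Random challenge bits.* Each $\hat z$ is independent of the test bits. The acceptance probability is at most $n^{O(R)}2^R2^{-\sqrt n}=o(1)$.

*Pseudorandom challenge bits.* With probability $1-o(1)$, every part of $z$ has a fraction $1/2\pm o(1)$ of ones. Fix such a $z$ and a correct guess, and define $\tilde z_i=z_{\alpha(i)}$.

We first check that the simulation is exact. The strings $\tilde z$ and $z'$ agree on the touched variables and have the same weight on each part. Condition on the labeled sample and the values of the touched variables. Then $z'$ is uniform among strings with these values and weights, because the likelihood of the sample depends only on the touched values. The same holds for $\tilde z$, because the law of $\alpha$ is invariant under permutations of the untouched variables within a part. So, given $\tilde z$, the labeled sample consists of independent draws from $D_{\tilde z}$.

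Given $\alpha$ and the labeled sample, step 3 produces independent draws from $D_{\tilde z}$. Indeed, each $i_j$ is uniform in its part, and the challenge bit is $P(z_e)=P(\tilde z_{i_1},\dots,\tilde z_{i_k})$. Hence $\mathrm{err}(h)\le1/2-\zeta$ with probability at least $2/3-o(1)$.

On this event, the error in component (a) is at most $(1/2-\zeta)/(1-\zeta/2)\le(1-\zeta)/2$. Equivalently,
$$\mathbb E_{i\in V}\big[\chi(i)(2\tilde z_i-1)\big]\ge\zeta.$$
The same average is then at least $\zeta/2$ within at least $\zeta R/2\ge k$ parts. Let $\mu_{r,y}$ be the mean of $\chi$ over the variables in part $r$ with $\tilde z_i=y$. Since the parts are nearly balanced, each of these parts has
$$\mu_{r,1}-\mu_{r,0}\ge\zeta-o(1).$$

The law of the unlabeled sample depends on $\alpha$ only through $\tilde z$. So $h$ and $\alpha$ are independent given $\tilde z$ and the labeled sample. Under this conditioning, the untouched variables in $\alpha^{-1}(v)$ form a uniform subset, of size $M-o(M)$, of the untouched variables with value $z_v$ in the part of $v$.

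Apply Hoeffding's inequality for sampling without replacement, and take a union bound over the $n$ vertices. With probability $1-o(1)$, every vertex $v$ in every part $r$ has a score within $\zeta/4+o(1)$ of $\mu_{r,z_v}$. Step 4 then recovers $z$ exactly on at least $k$ parts.

Finally, a test tuple lies in any fixed union of $k$ parts with probability bounded below by a positive constant. With probability $1-o(1)$, every such union contains at least $\sqrt n$ test tuples. The distinguisher therefore accepts with probability at least $2/3-o(1)$. Its advantage exceeds $1/3$ for infinitely many $n$, contradicting Assumption 2. ∎
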